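\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\OT}{OT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Kantorovich Potential Selected by Entropic Regularization of the Distance Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As the regularization parameter $\eps$ tends to zero, the dual potentials of entropic optimal transport accumulate at Kantorovich potentials.
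Neumayer and Steidl left open whether the whole family converges when these are not unique.
We study this question for the distance cost on $\R^d$.
We prove uniform convergence in every dimension for a class of marginals that contains all piecewise analytic mixtures of atoms, measures on curves and surfaces, and densities.
The supports may overlap and may be disconnected.
We also characterize the limit. Where the marginals coincide, it is an analytic center of the set of Kantorovich potentials, for a logarithmic barrier weighted by the local dimension of the common mass.
On the real line, convergence holds for all compactly supported marginals, and the slope of the difference of the two potentials moves monotonically from the transport limit to the discrepancy limit.
In every dimension $d\ge2$, we construct marginals with continuous densities whose potentials do not converge.
\end{abstract}

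\section{Introduction}

Optimal transport (OT) regularized by the Kullback--Leibler (KL) divergence links two ways of comparing probability measures.
Small values of the regularization parameter $\eps$ lead to Wasserstein distances, and large values lead to kernel discrepancies \cite{Feydy}.
Neumayer and Steidl \cite[Prop.~5.8]{NS} examined this link for the optimal dual potentials $\varphi_\eps,\psi_\eps$, with Lipschitz costs on compact sets.
They showed that the normalized potentials converge as $\eps\to\infty$, and that each accumulation point as $\eps\to0$ solves the dual OT problem.
Convergence of the whole family as $\eps\to0$ is listed as an open problem in \cite[Sec.~8]{NS}.

The statement on accumulation points was extended to continuous integrable costs on Polish spaces by Nutz and Wiesel \cite{NW}.
It gives convergence whenever the Kantorovich potential is unique, and criteria for uniqueness can be found in \cite{BGN,SHM}.
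Without uniqueness, the closest result known to us is that of Cominetti and San Mart\'in \cite{CS}.
For finitely supported marginals, they prove convergence to a distinguished dual solution, called the centroid.

Recent work on the distance cost has concentrated on the optimal plans.
Their convergence on the line was proved by Di Marino and Louet \cite{DL} under entropy conditions, and by Ley \cite{Ley} in general.
For $d\ge2$, it was proved by Nutz and Zhong \cite{NZ} for Lipschitz densities with disjoint supports, see also Aryan and Ghosal \cite{AG}.
Gw\'o\'zd\'z \cite{Gw} found a Lipschitz cost on a Cantor group for which the plans do not converge.
Convergence of the plans does not determine a limit of the potentials.
For example, consider two images that agree outside some region.
Away from the transport rays, every optimal plan leaves the common background at rest, while a Kantorovich potential is restricted there only by the Lipschitz condition.
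The set of dual solutions is then typically infinite-dimensional.

In this paper, we determine which of these solutions is selected for $c(x,y)=\|x-y\|$, where the norm is differentiable away from the origin.
Our main result is Theorem~\ref{thm:main}.
It gives uniform convergence of $\varphi_\eps$ and $\psi_\eps$ in every dimension, under a structural assumption on the marginals $\mu,\nu$ that involves neither dual uniqueness nor bounds on densities.
The limit is characterized by a variational inequality on the common mass and a balance condition across gaps in the support.
For the Euclidean norm and a connected joint support, it is the unique normalized minimizer of
\begin{equation}\label{eq:intro}
u\mapsto-\int_{\R^d\setminus\supp|\mu-\nu|}\frac{k(y)+1}{2}\,\log\bigl(1-|Du(y)|^2\bigr)\dx\mu(y)
\end{equation}
among Kantorovich potentials, provided that this functional is finite for one of them.
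Here $k(y)$ is the local dimension of $\mu$ and $Du$ is the tangential differential.
The variational inequality identifies the limit even if \eqref{eq:intro} is identically infinite.

Two further results show when an assumption on the marginals is needed.
By Theorem~\ref{thm:line}, none is needed for $d=1$.
There we also obtain an error bound, and we show that the slope of $\varphi_\eps-\psi_\eps$ is monotone in $\eps$ on all of $(0,\infty)$.
By Theorem~\ref{thm:counter}, convergence can fail in each dimension $d\ge2$, even for continuous densities.
Thus, for the Euclidean distance, the potentials converge for all compactly supported marginals if and only if $d=1$.

The proof of the main theorem does not require an expansion of the regularized transport cost.
Instead, we splice a Kantorovich potential $u$ into $\varphi_\eps$ between two level sets of $u-\varphi_\eps$.
On the support of $\mu-\nu$, this changes $\varphi_\eps$ only by a locally constant function, so that the leading terms of the dual functional cancel exactly.

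The paper is structured as follows.
Section~\ref{sec:prelim} collects the notation and describes the class of marginals.
In Section~\ref{sec:barrier}, we derive the barrier from the dual functional.
Section~\ref{sec:selection} contains the splicing argument and the main theorem.
The real line is treated in Section~\ref{sec:line} and the counterexample in Section~\ref{sec:counter}.
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

Let $\|\cdot\|$ be a norm on $\R^d$ that is differentiable on $\R^d\setminus\{0\}$, and let $c(x,y)=\|x-y\|$.
Lipschitz constants, distances and closed balls $B(y,r)$ refer to this norm.
We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a subset of $\R$.
The median of three real numbers is denoted by $\med$.
Throughout, $\mu$ and $\nu$ are compactly supported probability measures on $\R^d$, and
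\[
\X\coloneqq\supp(\mu+\nu),\qquad S\coloneqq\supp|\mu-\nu|,\qquad
\sigma\coloneqq\mu|_{\R^d\setminus S}=\nu|_{\R^d\setminus S}.
\]
We call $\sigma$ the \emph{common mass}.

\paragraph{Kantorovich potentials}
The \emph{slack} of a $1$-Lipschitz function $v\colon\R^d\to\R$ is
\[
s_v(x,y)\coloneqq\|x-y\|-v(x)+v(y)\in\bigl[0,2\|x-y\|\bigr].
\]
Let $\K$ be the convex set of \emph{Kantorovich potentials}, i.e., of $1$-Lipschitz functions $u$ on $\R^d$ that maximize $\int u\dx(\mu-\nu)$.
The maximal value is the Wasserstein distance $W_1(\mu,\nu)$.
We fix an optimal plan $\pi_0$. Then $s_u=0$ on $\supp\pi_0$ for all $u\in\K$.
If $h$ is a difference of two elements of $\K$, it follows that $h(x)=h(y)$ on $\supp\pi_0$. Hence
\begin{equation}\label{eq:levels}
\int\Theta\circ h\dx(\mu-\nu)=0\qquad\text{for all bounded Borel functions }\Theta\colon\R\to\R.
\end{equation}

\paragraph{Regularized optimal transport}
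We use the following facts from \cite[Sec.~5]{NS}.
For $\eps>0$, the minimum $\OT_\eps(\mu,\nu)$ of $\int c\dx\pi+\eps\,\mathrm{KL}(\pi,\mu\otimes\nu)$ over the couplings of $\mu$ and $\nu$ is attained at
\begin{equation}\label{eq:plan}
\pi_\eps=\exp\Bigl(\frac{\varphi_\eps(x)+\psi_\eps(y)-\|x-y\|}{\eps}\Bigr)\,\mu\otimes\nu .
\end{equation}
The optimal dual potentials $\varphi_\eps,\psi_\eps$ solve
\begin{equation}\label{eq:system}
\psi_\eps=T_{\mu,\eps}\varphi_\eps,\quad \varphi_\eps=T_{\nu,\eps}\psi_\eps,\qquad
T_{\mu,\eps}v(y)\coloneqq-\eps\log\int e^{(v(x)-\|x-y\|)/\eps}\dx\mu(x).
\end{equation}
These equations extend the potentials to $1$-Lipschitz functions on $\R^d$ and determine them up to an additive constant.
As in \cite{NS}, we take $\varphi_\eps$ \emph{normalized}, which means $\int\varphi_\eps\dx\mu=\frac12\int c\dx(\mu\otimes\nu)$.
Further, $\varphi_\eps$ maximizes $v\mapsto\int v\dx\mu+\int T_{\mu,\eps}v\dx\nu$, with maximal value $\OT_\eps(\mu,\nu)$.

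For a $1$-Lipschitz function $v$, we set
\[
Z^\eps_v(y)\coloneqq\int e^{-s_v(x,y)/\eps}\dx\mu(x),\qquad V_r(y)\coloneqq\mu(B(y,r)).
\]
Then $T_{\mu,\eps}v=-v-\eps\log Z_v^\eps$, so that $\varphi_\eps$ maximizes
\begin{equation}\label{eq:semidual}
v\mapsto\int v\dx(\mu-\nu)-\eps\int\log Z^\eps_v\dx\nu .
\end{equation}
The bounds on the slack give
\begin{equation}\label{eq:Zbounds}
e^{-2r/\eps}\,V_r(y)\le Z^\eps_v(y)\le1\qquad\text{for all }r>0.
\end{equation}
A locally uniform limit of $\varphi_\eps$ along a sequence $\eps\to0$ is called a \emph{cluster potential}.
By the Arzel\`a--Ascoli theorem, every sequence $\eps\to0$ has a subsequence along which such a limit exists.
The next lemma is essentially \cite[Prop.~5.8~ii)]{NS} for our cost.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] As $\eps\to0$, we have $\eps\log Z_v^\eps(y)\to0$ uniformly in $y\in\supp\mu$ and in the $1$-Lipschitz function $v$.
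\item[ii)] The sum $\varphi_\eps+\psi_\eps=-\eps\log Z^\eps_{\varphi_\eps}$ tends to zero uniformly on $\X$, and every cluster potential belongs to $\K$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness, $\inf_{\supp\mu}V_r>0$ for each $r>0$. Thus i) follows from \eqref{eq:Zbounds}.
In particular, $\varphi_\eps+\psi_\eps\to0$ uniformly on $\supp\mu$, and by symmetry on $\supp\nu$.
A cluster potential $u_0$ therefore satisfies $\int u_0\dx(\mu-\nu)=\lim\OT_\eps(\mu,\nu)\ge W_1(\mu,\nu)$.
\end{proof}

\paragraph{The class of marginals}
A \emph{cell} is a connected embedded $C^1$ submanifold $M\subset\R^d$ of some dimension $k\in\{0,\dots,d\}$.
By $\vol_M$ we denote the $k$-dimensional Hausdorff measure on $M$.
A finite non-negative measure $\tau$ is called
\begin{itemize}
\item \emph{rectifiable} if it is concentrated on countably many disjoint Borel sets $E_i$, each contained in a cell $M_i$ with $\tau|_{E_i}\ll\vol_{M_i}$;
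\item \emph{tame} if there are countably many cells $M$ with $\vol_M\ll\tau$ whose closures cover $\supp\tau$, up to a set of one-dimensional Hausdorff measure zero.
\end{itemize}
The assumption of our main theorem is
\begin{equation}\label{ass}
\mu+\nu\text{ and }|\mu-\nu|\text{ are tame, and }\sigma\text{ is rectifiable.}\tag{A}
\end{equation}

\begin{example}
Assumption \eqref{ass} holds in both of the following cases.
\begin{itemize}
\item[i)] The marginals have continuous densities $f,g$, and the open sets $\{f+g>0\}$ and $\{f\ne g\}$ have finitely many components.
\item[ii)] We have $\mu=\sum_if_i\vol_{M_i}$ and $\nu=\sum_ig_i\vol_{M_i}$ for finitely many disjoint cells of any dimensions, and each of the functions $f_i\pm g_i$ vanishes either almost everywhere or almost nowhere on $M_i$.
The last condition is automatic for real-analytic cells and densities.
\end{itemize}
\end{example}

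Let $\sigma$ be rectifiable. For $y\in E_i$, let $T_y$ be the tangent space of $M_i$ at $y$ and $k(y)$ its dimension.
Let $\lambda_y$ be the Lebesgue measure on $T_y$, scaled such that $\lambda_y(B(0,1))=1$.
We need two standard consequences of the differentiation theorems of Lebesgue--Besicovitch and Rademacher, applied in charts, see \cite[Ch.~2]{AFP}.
\begin{itemize}
\item[(R1)] For $\sigma$-a.e.\ $y$, the ratio $V_r(y)/r^{k(y)}$ has a positive finite limit as $r\to0$, and the measures $\mu_{y,\eps}\coloneqq\mu(y+\eps\,\cdot)/V_\eps(y)$ converge vaguely to $\lambda_y$ as $\eps\to0$.
In particular, $\mu_{y,\eps}(B(0,R))\le C_yR^d$ for $R\ge1\ge\eps$.
\item[(R2)] A Lipschitz function $v$ has at $\sigma$-a.e.\ $y$ a \emph{tangential differential} $Dv(y)\in T_y^*$, i.e., $v(y+z)=v(y)+Dv(y)z+o(\|z\|)$ for $z\in T_y$.
If $N\subset\R$ is a null set, then $Dv=0$ holds $\sigma$-a.e.\ on $v^{-1}(N)$.
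\end{itemize}
Statement (R2) also holds with $\vol_M$ in place of $\sigma$, for any cell $M$.

\section{The barrier}\label{sec:barrier}

In this section, $\sigma$ is rectifiable.
Let $\|\cdot\|_*$ be the dual norm on $T_y^*$. For $p\in T_y^*$ with $\|p\|_*\le1$, we define
\[
H_y(p)\coloneqq\log\int_{T_y}e^{pz-\|z\|}\dx\lambda_y(z)
=\log\Bigl(k(y)!\;\lambda_y\bigl(\{z:\|z\|-pz\le1\}\bigr)\Bigr).
\]
Up to normalization, this is the universal barrier of Nesterov and Nemirovskii \cite{NN} for the dual unit ball.
It is smooth and strictly convex for $\|p\|_*<1$.
It is infinite for $\|p\|_*=1$, because then $\|z\|-pz$ is bounded on a tube around a half-line.
Since $H_y$ is even, $H_y\ge H_y(0)=\log k(y)!\ge0$.
For $\|q\|_*\le1$ and $t\in[0,1)$, the estimate $qz\le\|z\|$ and a rescaling of $z$ yield
\begin{equation}\label{eq:Hscale}
H_y\bigl((1-t)p+tq\bigr)\le H_y(p)-d\log(1-t).
\end{equation}
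Differentiating at $t=0$, we get
\begin{equation}\label{eq:Hder}
\nabla H_y(p)\cdot(q-p)\le d\qquad\text{for }\|p\|_*<1,\ \|q\|_*\le1.
\end{equation}
For the Euclidean norm, $\{z\in T_y:|z|-pz\le1\}$ is an ellipsoid with one semi-axis $(1-|p|^2)^{-1}$ and all others $(1-|p|^2)^{-1/2}$. Hence
\begin{equation}\label{eq:Heuclid}
H_y(p)=\log k(y)!-\frac{k(y)+1}{2}\log(1-|p|^2).
\end{equation}
We abbreviate the function $y\mapsto H_y(Dv(y))$ by $H(Dv)$.

The barrier is the limit of the second term in \eqref{eq:semidual}.
Such passages from nonlocal to local functionals are familiar from the work of Bourgain, Brezis and Mironescu \cite{BBM}.
We say that a $1$-Lipschitz function is \emph{strict} on a set if each point of the set has a neighborhood in $\R^d$ on which the Lipschitz constant is less than one.

\begin{lemma}\label{lem:blowup}
Let $K\subset\X\setminus S$ be compact.
\begin{itemize}
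\item[i)] If $1$-Lipschitz functions $v_\eps$ converge locally uniformly to $v$ along a sequence $\eps\to0$, then
\[
\liminf_{\eps\to0}\int_K\log\frac{Z^\eps_{v_\eps}}{V_\eps}\dx\sigma\ge\int_KH(Dv)\dx\sigma .
\]
\item[ii)] If $u$ is $1$-Lipschitz and strict on $K$, then the family $Z_u^\eps/V_\eps$ is bounded in $L^1(K,\sigma)$, and
\[
\lim_{\eps\to0}\int_K\log\frac{Z^\eps_u}{V_\eps}\dx\sigma=\int_KH(Du)\dx\sigma<\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}
i) Up to a null set, $K$ is a countable disjoint union of Borel sets $E$ of the following kind.
There is a $C^1$ parametrization $\gamma\colon U\to M_i$ of a part of some $M_i$, with $U\subset\R^k$ open, such that $E\subset E_i$ and $\sigma|_E=\gamma_\#(w\dx t)$, where $w\in L^1(U)$ has compact support in $U$.
By \eqref{eq:Zbounds}, the integrands are at least $-2$.
By Fatou's lemma for series, it therefore suffices to prove the inequality on one such set $E$.

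Put $\Delta_\eps(y,z)\coloneqq(v_\eps(y+\eps z)-v_\eps(y))/\eps$, so that
\begin{equation}\label{eq:rescaled}
\frac{Z^\eps_{v_\eps}(y)}{V_\eps(y)}=\int e^{\Delta_\eps(y,z)-\|z\|}\dx\mu_{y,\eps}(z).
\end{equation}
Let $\chi\in C_c(\R^d)$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$, and set
\[
Y_\eps(y)\coloneqq\int\chi(z)e^{\Delta_\eps(y,z)-\|z\|}\dx\lambda_y(z)\in[e^{-2},C_\chi].
\]
The integrands here are uniformly bounded and equicontinuous in $z$, with a common compact support.
Vague convergence is uniform on such families. Hence (R1) gives, for $\sigma$-a.e.\ $y$,
\begin{equation}\label{eq:truncated}
\int\chi(z)e^{\Delta_\eps(y,z)-\|z\|}\dx\mu_{y,\eps}(z)=Y_\eps(y)+o(1).
\end{equation}
Thus $\log(Z^\eps_{v_\eps}/V_\eps)-\log Y_\eps$ is uniformly bounded from below and has a non-negative lower limit a.e.
By Fatou's lemma, it remains to bound $\int_E\log Y_\eps\dx\sigma$ from below.

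Define $H_y^\chi$ like $H_y$, with $\chi\lambda_y$ in place of $\lambda_y$.
Let $q_y$ be the probability measure proportional to $\chi(z)e^{Dv(y)z-\|z\|}\lambda_y$.
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log Y_\eps(y)\ge H^\chi_y(Dv(y))+\int\bigl(\Delta_\eps(y,z)-Dv(y)z\bigr)\dx q_y(z).
\end{equation}
We substitute $y=\gamma(t)$ and $z=\gamma'(t)\xi$.
Then $q_y$ has a density $q(t,\xi)$ that is bounded and has bounded support in $\xi$, uniformly for $t\in\supp w$.
For fixed $\xi$, we have uniformly on $\supp w$
\[
\Delta_\eps(\gamma(t),\gamma'(t)\xi)=\frac{v_\eps(\gamma(t+\eps\xi))-v_\eps(\gamma(t))}{\eps}+o(1).
\]
These difference quotients are locally uniformly bounded.
Since $v_\eps\circ\gamma\to v\circ\gamma$ locally uniformly, they converge in the sense of distributions to $\partial_\xi(v\circ\gamma)=Dv(\gamma)\gamma'\xi$.
Hence they converge weakly-$*$ in $L^\infty(\supp w)$.
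We test with $w\,q(\cdot,\xi)$ and use dominated convergence in $\xi$.
This shows that the $\sigma$-integral over $E$ of the last term in \eqref{eq:jensen} tends to zero.
Letting $\chi$ increase to $1$ proves i).

ii) By compactness, there are $r,\kappa_0>0$ with $s_u(x,y)\ge\kappa_0\|x-y\|$ for $y\in K$ and $x\in B(y,r)$.
The function $t\mapsto s_u(y+t(x-y),y)$ is non-decreasing on $[0,1]$, and $\X$ is bounded.
Hence there is $\kappa>0$ with
\begin{equation}\label{eq:coercive}
s_u(x,y)\ge\kappa\|x-y\|\qquad\text{for }x\in\X,\ y\in K.
\end{equation}
Partition $\R^d$ into a grid of cubes $Q$ of diameter $\eps$.
Since $V_\eps\ge\sigma(Q)$ on $Q$, Fubini's theorem yields
\[
\int_K\frac{Z_u^\eps}{V_\eps}\dx\sigma\le\sup_{x\in\R^d}\sum_Qe^{-\kappa\dist(x,Q)/\eps}.
\]
The right-hand side is finite and independent of $\eps$.

Now take $v_\eps=u$ in \eqref{eq:rescaled}.
By \eqref{eq:coercive} and the growth bound in (R1), the contribution of large $z$ is small uniformly in $\eps\le1$.
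By (R2), we have $\log Y_\eps(y)\to H_y^\chi(Du(y))$.
Together with \eqref{eq:truncated}, this gives $\log(Z^\eps_u/V_\eps)\to H(Du)$ a.e.\ on $K$.
The ratios $Z_u^\eps/V_\eps$ are at least $e^{-2}$ and bounded in $L^1$, so their logarithms are uniformly integrable.
The claim follows.
\end{proof}

\section{Selection of the potential}\label{sec:selection}

The limit of the potentials will be characterized by two properties.
First, for rectifiable $\sigma$, we call $u_0\in\K$ \emph{central} if, for every $u\in\K$, we have $\|Du_0\|_*<1$ $\sigma$-a.e.\ on $\{Du\ne Du_0\}$ and
\begin{equation}\label{eq:central}
\int_{\{Du\ne Du_0\}}\nabla H(Du_0)\cdot(Du-Du_0)\dx\sigma\ge0.
\end{equation}
By \eqref{eq:Hder}, the integral is well defined, and \eqref{eq:central} implies that the integrand is integrable.
By convexity of $H_y$, a central potential minimizes
\[
\mathcal B(u)\coloneqq\int H(Du)\dx\sigma\in[0,\infty]
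\]
over $\K$. In the language of interior point methods, it is an analytic center.
We work with \eqref{eq:central} because $\mathcal B$ can be identically infinite, for instance when transport rays sweep out a set of positive volume on which $\sigma$ has a positive density.

Second, let $\X=A\cup A'$ be a partition into two non-empty compact sets with $\mu(A)=\nu(A)$.
Both sets are relatively open in $\X$, so both have positive mass under $\mu$ and $\nu$. We put
\[
G_u(A,A')\coloneqq\min\{s_u(x,y):x\in A\cap\supp\mu,\ y\in A'\cap\supp\nu\}.
\]
We call $u\in\K$ \emph{balanced} if $G_u(A,A')=G_u(A',A)$ for all such partitions.
This condition is void for connected $\X$.
It plays the role of the max-min conditions that define the centroid in \cite{CS}.

\begin{lemma}\label{lem:balanced}
Every cluster potential $u_0$ is balanced.
\end{lemma}

\begin{proof}
From $\mu(A)=\nu(A)$ we get $\pi_\eps(A\times A')=\pi_\eps(A'\times A)$.
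By Lemma~\ref{lem:basic}, the numerator in \eqref{eq:plan} tends to $-s_{u_0}$ uniformly on $\X^2$ along the sequence defining $u_0$.
Since $A\times A'$ is open and closed in $\X^2$, it follows that $-\eps\log\pi_\eps(A\times A')\to G_{u_0}(A,A')$.
The same holds with $A$ and $A'$ exchanged.
\end{proof}

Tameness is used only through the next lemma.
Its first part adapts the usual argument for uniqueness of Kantorovich potentials, compare \cite{SHM}.

\begin{lemma}\label{lem:null}
Let $u_0,u_1\in\K$ and $h=u_1-u_0$.
\begin{itemize}
\item[i)] If $|\mu-\nu|$ is tame, then $|h(S)|=0$.
\item[ii)] If \eqref{ass} holds and $Dh=0$ $\sigma$-a.e., then $|h(\X)|=0$.
\end{itemize}
\end{lemma}

\begin{proof}
If the differential of $h|_M$ vanishes $\vol_M$-a.e.\ on a cell $M$, then $h$ is constant on the closure of $M$.
Moreover, $h$ maps sets of one-dimensional Hausdorff measure zero to null sets.
Thus it suffices to show that this differential vanishes a.e.\ on each cell $M$ of dimension $k\ge1$ with $\vol_M\ll|\mu-\nu|$ in case i), and with $\vol_M\ll\mu+\nu$ in case ii).

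i) The diagonal part of $\pi_0$ does not contribute to $\mu-\nu$.
Hence, for $\vol_M$-a.e.\ $x$, there is $y\ne x$ such that $(x,y)$ or $(y,x)$ lies in $\supp\pi_0$.
In the first case, both functions $u_j-\|\cdot-y\|$, $j=0,1$, are maximal at $x$.
In the second case, both functions $u_j+\|\cdot-y\|$ are minimal at $x$.
Since the norm is differentiable at $x-y$, the differentials of $u_0|_M$ and $u_1|_M$ at $x$ agree whenever they exist.

ii) On $M\cap S$, the differential vanishes a.e.\ by i) and (R2).
On $M\setminus S$, we have $\vol_M\ll\sigma$, so $\vol_M$-a.e.\ point lies in some $E_i$ and satisfies $Dh=0$.
If $\dim M_i<k$, then $\vol_M(E_i)=0$.
If $\dim M_i>k$, then $\sigma(M\cap E_i)=0$.
If $\dim M_i=k$, the tangent spaces of $M$ and $M_i$ coincide a.e.\ on $M\cap M_i$.
This proves the claim.
\end{proof}

We now come to the splicing argument.

\begin{lemma}\label{lem:splice}
Let $\sigma$ be rectifiable, let $u_0$ be a cluster potential, and let $u\in\K$ and $h=u-u_0$.
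Let $J=[\alpha,\beta]$ be disjoint from $h(S)$, and assume that $u$ is strict on $\X\cap\{h\in J\}$. Then
\[
\int_{\{h\in J\}}H(Du_0)\dx\sigma\le\int_{\{h\in J\}}H(Du)\dx\sigma<\infty.
\]
\end{lemma}

\begin{proof}
By compactness, the hypotheses remain true for slightly larger intervals, and the conclusion passes to decreasing intersections of intervals.
We may thus assume that $\alpha<\beta$ and $\sigma(\{h=\alpha\})=\sigma(\{h=\beta\})=0$.
Choose $\delta_0>0$ such that $K\coloneqq\X\cap\{\dist(h,J)\le\delta_0\}$ is disjoint from $S$ and $u$ is strict on $K$.
For $0<4\delta<\min\{\delta_0,\beta-\alpha\}$, we split $\X$ into
\[
\X_{\rm out}\coloneqq\X\cap\{\dist(h,J)\ge2\delta\},\qquad
\X_{\rm in}\coloneqq\X\cap\{\alpha+2\delta\le h\le\beta-2\delta\}
\]
and the remaining set $\X_{\rm tr}$.
Then $S\subset\X_{\rm out}$ and $\X_{\rm in}\cup\X_{\rm tr}\subset K\subset\supp\mu$, and $\nu=\sigma$ on $K$.

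\emph{The competitor.}
Let $\eps\to0$ along the sequence defining $u_0$.
Write $f=\varphi_\eps$ and $h_\eps=u-f$, and take $\eps$ so small that $|h_\eps-h|\le\delta$ on $\X$.
With $\Theta(t)\coloneqq\med(\alpha,t,\beta)$, we define the $1$-Lipschitz function
\[
\tilde f\coloneqq f+\Theta\circ h_\eps=\med(f+\alpha,\,u,\,f+\beta).
\]
At each point of $S$, the values of $h_\eps$ and $h$ lie on the same side of $J$. Hence $\tilde f-f=\Theta\circ h$ on $S$.
By \eqref{eq:levels}, we get $\int(\tilde f-f)\dx(\mu-\nu)=0$.
Since $f$ maximizes \eqref{eq:semidual}, this implies
\begin{equation}\label{eq:compare}
\int_\X\ell_\eps\dx\nu\ge0,\qquad\text{where }\ell_\eps\coloneqq\log\bigl(Z^\eps_{\tilde f}/Z^\eps_f\bigr).
\end{equation}

\emph{The slack of the competitor.}
For $x,y\in\X$, let $I$ be the closed interval with end points $h_\eps(x)$ and $h_\eps(y)$.
At the point $(x,y)$, we have $s_f-s_u=h_\eps(x)-h_\eps(y)$, and therefore
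\[
s_{\tilde f}=
\begin{cases}
s_f+|I\cap J|=s_u-|I\setminus J|&\text{if }h_\eps(x)\le h_\eps(y),\\
s_u+|I\setminus J|=s_f-|I\cap J|&\text{if }h_\eps(x)\ge h_\eps(y).
\end{cases}
\]
We use this formula on each of the three sets.

If $y\in\X_{\rm out}$, then $I\cap J=\emptyset$ or $|I\setminus J|\ge\delta$.
Hence $s_{\tilde f}\ge\min\{s_f,\delta\}$ and $Z^\eps_{\tilde f}(y)\le Z^\eps_f(y)+e^{-\delta/\eps}$.
By Lemma~\ref{lem:basic}~ii), we get $\ell_\eps\le o(1)$ uniformly on $\X_{\rm out}$.

If $y\in\X_{\rm in}$, then $I\subset J$ or $|I\cap J|\ge\delta$.
Hence $s_{\tilde f}\ge\min\{s_u,\delta\}$ and $Z^\eps_{\tilde f}(y)\le Z^\eps_u(y)+e^{-\delta/\eps}$.
By Lemma~\ref{lem:basic}~i), we get uniformly on $\X_{\rm in}$
\[
\ell_\eps\le\log(Z_u^\eps/V_\eps)-\log(Z_f^\eps/V_\eps)+o(1).
\]

On $\X_{\rm tr}$, we use $s_{\tilde f}\ge\min\{s_f,s_u\}$.
With \eqref{eq:Zbounds}, this gives $\ell_\eps\le\log(1+e^2Z_u^\eps/V_\eps)$.
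Let $\eta\coloneqq\sigma(\X_{\rm tr})$.
By Jensen's inequality and the $L^1$ bound in Lemma~\ref{lem:blowup}~ii), the integral of $\ell_\eps$ over $\X_{\rm tr}$ is at most $\eta\log(1+C/\eta)$, with $C$ independent of $\eps$ and $\delta$.
This expression is read as zero for $\eta=0$.

\emph{Passage to the limit.}
We insert the three estimates into \eqref{eq:compare} and apply Lemma~\ref{lem:blowup} on $\X_{\rm in}$. This yields
\[
\int_{\X_{\rm in}}H(Du_0)\dx\sigma\le\int_{\X_{\rm in}}H(Du)\dx\sigma+\eta\log(1+C/\eta).
\]
As $\delta\to0$, we have $\eta\to0$, and $\X_{\rm in}$ increases to $\X\cap\{\alpha<h<\beta\}$.
Since $H(Du)$ is integrable on $K$, the assertion follows.
\end{proof}

Next, we remove the strictness assumption by averaging.
A similar device produces strict subsolutions in weak KAM theory \cite{FS}.

\begin{proposition}\label{prop:central}
If $|\mu-\nu|$ is tame and $\sigma$ is rectifiable, then every cluster potential $u_0$ is central.
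\end{proposition}

\begin{proof}
Let $u\in\K$ and $h=u-u_0$.
By Lemma~\ref{lem:null}~i), the set $N\coloneqq h(S)\cup\{0\}$ is compact and null.
The set $O\coloneqq\{h\notin N\}$ is open and disjoint from $S$.
By (R2), $Dh=0$ holds $\sigma$-a.e.\ outside $O$.

\emph{A strict potential.}
The functions $t\mapsto\frac12(t\pm\dist(t,N))$ have slopes in $[0,1]$.
Therefore each increment of
\[
v^\pm\coloneqq u_0+\tfrac12\bigl(h\pm\dist(h,N)\bigr)
\]
is a convex combination of the corresponding increments of $u_0$ and $u$, and $v^\pm$ are $1$-Lipschitz.
With the standard Gaussian measure $\mathcal N$ on $\R$, we put
\[
\bar u(x)\coloneqq\int_\R\med\bigl(v^-(x),t,v^+(x)\bigr)\dx\mathcal N(t).
\]
This function is $1$-Lipschitz.
It equals $\frac12(u_0+u)$ outside $O$, in particular on $S$, and so $\bar u\in\K$.
On $O$, we have $v^-<\bar u<v^+$.
Near any point of $O$, the integrand is constant in $x$ for all $t$ in some open interval. Hence $\bar u$ is strict on $O$.

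For $t\in[0,1]$, set $h_t\coloneqq(1-t)h+2t(\bar u-u_0)$.
Then $h_t=h$ outside $O$, and $|h_t-h|<\dist(h,N)$ on $O$. Thus $\{h_t\notin N\}=O$.
For $t\in(0,1]$ and $\tau\in(0,\frac14]$, the convex combination
\[
u_0+\tau h_t=(1-\tau-\tau t)u_0+\tau(1-t)u+2\tau t\,\bar u
\]
belongs to $\K$ and is strict on $O$.
Let $J\subset\R\setminus N$ be a compact interval.
Lemma~\ref{lem:splice}, applied to $u_0+\tau h_t$ and $\tau J$, gives
\begin{equation}\label{eq:ht}
\int_{\{h_t\in J\}}H(Du_0)\dx\sigma\le\int_{\{h_t\in J\}}H(Du_0+\tau Dh_t)\dx\sigma<\infty.
\end{equation}
Each compact subset of $O$ is covered by finitely many sets of the form $\{h_1\in J\}$.
Hence $H(Du_0)$ is integrable on compact subsets of $O$. In particular, $\|Du_0\|_*<1$ $\sigma$-a.e.\ on $O$.

\emph{The variational inequality.}
For fixed $J$, the union of the sets $\X\cap\{h_t\in J\}$ over $t\in[0,1]$ is a compact subset of $O$.
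By \eqref{eq:Hscale},
\[
0\le H(Du_0+\tau Dh_t)\le H(Du_0)+d\log2.
\]
As $t\to0$, the indicator function of $\{h_t\in J\}$ tends to that of $\{h\in J\}$, except possibly on $\{h\in\partial J\}$, where $Dh=0$ a.e.
Dominated convergence in \eqref{eq:ht} therefore yields
\[
\int_{\{h\in J\}}\frac{H(Du_0+\tau Dh)-H(Du_0)}{\tau}\dx\sigma\ge0.
\]
By convexity, the integrands decrease as $\tau\downarrow0$, and they are bounded from above by $4d\log2$.
Monotone convergence gives $\int_{\{h\in J\}}\nabla H(Du_0)\cdot Dh\dx\sigma\ge0$.
Finally, $\R\setminus N$ is a countable union of compact intervals with disjoint interiors, and $Dh=0$ a.e.\ on the preimages of their end points.
In view of \eqref{eq:Hder}, we may sum over these intervals, which gives \eqref{eq:central}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $c(x,y)=\|x-y\|$ for a norm that is differentiable away from the origin.
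Let $\mu,\nu$ be compactly supported probability measures satisfying \eqref{ass}.
\begin{itemize}
\item[i)] There is a normalized, central and balanced $\hat u\in\K$, and it is unique as a function on $\X$.
\item[ii)] As $\eps\to0$, we have $\varphi_\eps\to\hat u$ and $\psi_\eps\to-\hat u$ uniformly on $\X$.
\item[iii)] The potential $\hat u$ minimizes $\mathcal B$ over $\K$.
If $\X$ is connected and $\inf_\K\mathcal B<\infty$, then every normalized minimizer equals $\hat u$ on $\X$.
For the Euclidean norm, $\mathcal B$ agrees with \eqref{eq:intro} up to an additive constant.
\end{itemize}
\end{theorem}

\begin{proof}
i) By Lemmas~\ref{lem:basic} and~\ref{lem:balanced} and Proposition~\ref{prop:central}, every cluster potential has the required properties.
Now let $u_0,u_1\in\K$ both have them, and put $h=u_1-u_0$.
Adding the two inequalities \eqref{eq:central}, we obtain
\[
\int_{\{Dh\ne0\}}\bigl(\nabla H(Du_1)-\nabla H(Du_0)\bigr)\cdot(Du_1-Du_0)\dx\sigma\le0.
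\]
The integrand is positive by strict convexity. Hence $Dh=0$ $\sigma$-a.e., and Lemma~\ref{lem:null}~ii) gives $|h(\X)|=0$.

Suppose that $h$ is not constant on $\X$.
Then there is $t\notin h(\X)$ such that the compact sets $A=\X\cap\{h>t\}$ and $A'=\X\cap\{h<t\}$ are non-empty.
By \eqref{eq:levels}, $\mu(A)=\nu(A)$.
Since $s_{u_1}(x,y)=s_{u_0}(x,y)-h(x)+h(y)$ and $u_0$ is balanced, we get
\[
G_{u_1}(A,A')<G_{u_0}(A,A')=G_{u_0}(A',A)<G_{u_1}(A',A).
\]
This is impossible because $u_1$ is balanced.
So $h$ is constant on $\X$, and the constant is zero by the normalization.

ii) By i), all cluster potentials equal $\hat u$ on $\X$. Hence $\varphi_\eps\to\hat u$ uniformly on $\X$.
The claim for $\psi_\eps$ follows from Lemma~\ref{lem:basic}~ii).

iii) We have already seen that central potentials minimize $\mathcal B$.
If the minimum is finite and $u$ is another minimizer, then $Du=D\hat u$ $\sigma$-a.e.\ by strict convexity.
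By Lemma~\ref{lem:null}~ii), the set $(u-\hat u)(\X)$ is null. For connected $\X$, it is therefore a single point.
The last statement follows from \eqref{eq:Heuclid}.
\end{proof}

\begin{example}
In the Euclidean plane, let $\tau$ be the uniform probability measure on the unit circle, and let
$\mu=\frac12(\delta_{(1,0)}+\tau)$ and $\nu=\frac12(\delta_{(-1,0)}+\tau)$.
Then $\K$ consists of all $1$-Lipschitz functions with $u(1,0)-u(-1,0)=2$.
Along the circle, $\mathcal B(u)=-\frac1{4\pi}\int_{-\pi}^\pi\log(1-(\partial_\theta u)^2)\dx\theta$.
By Jensen's inequality, the smallest possible value occurs when $\partial_\theta u$ is constant on each of the two half circles between $(1,0)$ and $(-1,0)$.
This choice is $1$-Lipschitz, because a chord is at least $2/\pi$ times as long as the shorter arc that it spans.
Hence the potentials converge to
\[
\hat u(\cos\theta,\sin\theta)=\mathrm{const}-\tfrac2\pi|\theta|,\qquad|\theta|\le\pi .
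\]
\end{example}

\section{The real line}\label{sec:line}

Let $d=1$ and $c(x,y)=|x-y|$. With the distribution functions $F_\mu$ and $F_\nu$, we set
\[
F\coloneqq F_\mu-F_\nu,\qquad
\omega_\eps\coloneqq\tfrac12(\varphi_\eps-\psi_\eps),\qquad
\rho_\eps\coloneqq e^{-(\varphi_\eps+\psi_\eps)/\eps}.
\]
The difference $\varphi_\eps-\psi_\eps$ is the function whose limit as $\eps\to\infty$ is related to the optimal potential of the discrepancy in \cite[Sec.~6]{NS}.
Let $\hat u$ be the normalized Lipschitz function with $\hat u'=-\sgn F$, where $\sgn0=0$.
This Kantorovich potential appears, up to the sign convention, in \cite[Lem.~3.3]{DL}.
We show that it is always selected, and that the two limits in $\eps$ are joined monotonically.
The proof starts from the product structure of $\pi_\eps$ on quadrants, which is also used in \cite{Ley}.

\begin{theorem}\label{thm:line}
Let $\mu,\nu$ be arbitrary compactly supported probability measures on $\R$.
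\begin{itemize}
\item[i)] We have $\omega_\eps'=-F/\rho_\eps$ a.e., $|F|\le\rho_\eps\le1$ and $\int_\R(\rho_\eps-|F|)\dx x\le2\eps$.
\item[ii)] For all $\eps,\tau>0$,
\[
\|\omega_\eps'-\hat u'\|_{L^1(\R)}\le\bigl|\{0<|F|<\tau\}\bigr|+2\eps/\tau .
\]
In particular, $\varphi_\eps\to\hat u$ and $\psi_\eps\to-\hat u$ uniformly on $\X$ as $\eps\to0$.
\item[iii)] For each $x$, the function $\eps\mapsto\rho_\eps(x)$ is non-decreasing.
For a.e.\ $x$, the slope $-F(x)/\rho_\eps(x)$ moves monotonically from $-\sgn F(x)$ to $-F(x)$ as $\eps$ runs from $0$ to $\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $a=e^{-\varphi_\eps/\eps}$ and $b=e^{-\psi_\eps/\eps}$, so that $\rho_\eps=ab=Z^\eps_{\varphi_\eps}\le1$. By \eqref{eq:system},
\[
a(x)=\int\frac{e^{-|x-y|/\eps}}{b(y)}\dx\nu(y),\qquad b(x)=\int\frac{e^{-|x-y|/\eps}}{a(y)}\dx\mu(y).
\]
We write $a=a_-+a_+$ and $b=b_-+b_+$, splitting the integrals into the parts $y\le x$ and $y>x$.
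Let $(\xi,\eta)$ have law $\pi_\eps$, and let $m$ and $M$ be the minimum and the maximum of $\xi,\eta$.
From \eqref{eq:plan}, we obtain
\begin{equation}\label{eq:four}
\begin{aligned}
a_+b_-(x)&=\mathbb P(\xi\le x<\eta),&\qquad a_-b_-(x)&=\mathbb E\bigl[e^{-2(x-M)/\eps}1_{\{M\le x\}}\bigr],\\
a_-b_+(x)&=\mathbb P(\eta\le x<\xi),& a_+b_+(x)&=\mathbb E\bigl[e^{-2(m-x)/\eps}1_{\{m>x\}}\bigr].
\end{aligned}
\end{equation}
In particular, $F=a_+b_--a_-b_+$.
Since $\eps a'=a_+-a_-$ and $\eps b'=b_+-b_-$ a.e., we get $\omega_\eps'=a_-/a-b_-/b=-F/\rho_\eps$.
Further,
\[
0\le\rho_\eps-|F|=a_-b_-+a_+b_++2\min\{a_+b_-,a_-b_+\}\le2(a_-b_-+a_+b_+),
\]
because the minimum is at most $(a_-b_-\,a_+b_+)^{1/2}$.
By \eqref{eq:four}, both $a_-b_-$ and $a_+b_+$ have integral $\eps/2$.

ii) On $\{F=0\}$, both derivatives vanish a.e.
Elsewhere, $|\omega_\eps'-\hat u'|=1-|F|/\rho_\eps$, which is at most $\min\{1,(\rho_\eps-|F|)/|F|\}$.
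With i), this gives the estimate.
Hence the oscillation of $\omega_\eps-\hat u$ tends to zero.
Lemma~\ref{lem:basic}~ii) and the normalization now yield the convergence of the potentials.

iii) Set $L=a_-b+ab_-$ and $R=a_+b+ab_+$. Then $L+R=2\rho_\eps$ and
\[
L+F=2ab_-,\quad L-F=2a_-b,\quad R+F=2a_+b,\quad R-F=2ab_+ .
\]
Thus $L,R\ge|F|$. With $Q(L,R)\coloneqq(LR+F^2)/(L+R)$, we have
\[
L-Q(L,R)=\frac{L^2-F^2}{L+R}=2a_-b_-\ge0,\qquad R-Q(L,R)=2a_+b_+\ge0.
\]
Integrating the formulas on the right of \eqref{eq:four}, we find
\begin{equation}\label{eq:LR}
\begin{aligned}
L(x)&=F_\mu(x)+F_\nu(x)-\frac2\eps\int_{-\infty}^x\bigl(L-Q(L,R)\bigr)\dx t,\\
R(x)&=2-F_\mu(x)-F_\nu(x)-\frac2\eps\int_x^\infty\bigl(R-Q(L,R)\bigr)\dx t.
\end{aligned}
\end{equation}
Let $\tilde L,\tilde R$ belong to a parameter $\tilde\eps>\eps$.
By \eqref{eq:LR}, the differences $l=L-\tilde L$ and $r=R-\tilde R$ are Lipschitz continuous.
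Fix an interval $[x_0,x_1]$ that contains $\X$ in its interior, so that $l(x_0)=r(x_1)=0$.
Let $\theta$ be the maximum of $\max\{l,r,0\}$ on this interval.

The partial derivatives of $Q$ are $(R^2-F^2)/(L+R)^2$ and $(L^2-F^2)/(L+R)^2$.
On the convex set $\{L,R\ge|F|,\ L+R>0\}$, they are non-negative and their sum is at most one.
Hence $Q(L,R)-Q(\tilde L,\tilde R)\le\theta$ on $[x_0,x_1]$.
Since the integrands in \eqref{eq:LR} are non-negative and $\eps<\tilde\eps$, we conclude that
\[
l'\le\frac2{\tilde\eps}(\theta-l),\qquad -r'\le\frac2{\tilde\eps}(\theta-r)\qquad\text{a.e.\ on }[x_0,x_1].
\]
Gronwall's lemma gives $l,r\le\theta\,(1-e^{-2(x_1-x_0)/\tilde\eps})$ on $[x_0,x_1]$, which forces $\theta=0$.
Thus $\rho_\eps\le\rho_{\tilde\eps}$.
Finally, $\rho_\eps\to|F|$ a.e.\ as $\eps\to0$ by i) and monotonicity, and $\rho_\eps\to1$ as $\eps\to\infty$ by \eqref{eq:Zbounds}.
\end{proof}

\section{A counterexample in higher dimensions}\label{sec:counter}

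For $d\ge2$, tameness of $\mu+\nu$ cannot be omitted from Theorem~\ref{thm:main}.
The reason is that the analytic center can be changed by adding an arbitrarily small amount of common mass.
We add such mass at a sequence of scales, alternating between two regions.

\begin{theorem}\label{thm:counter}
Let $d\ge2$ and $c(x,y)=|x-y|$.
There are probability measures $\mu,\nu$ with continuous, compactly supported densities and points $o,o'\in\supp\mu\cap\supp\nu$ such that $|\mu-\nu|$ is tame and $\varphi_\eps(o)-\varphi_\eps(o')$ has no limit as $\eps\to0$.
\end{theorem}

\begin{proof}
Let $P=[0,1]^d$.
Let $f_0$ be a continuous probability density that is positive exactly on $(0,\frac12)\times(0,1)^{d-1}$, and let $f_1=f_0(\cdot-\frac12e_1)$.
Consider the open sets
\begin{align*}
\Omega_0&\coloneqq\{2<\dist(\cdot,P)<3\}\cup\{x:\dist(x,P)<3,\ x_1<0\},\\
\Omega_1&\coloneqq\{2<\dist(\cdot,P)<3\}\cup\{x:\dist(x,P)<3,\ x_1>1\}.
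\end{align*}
Since $d\ge2$, both are connected.
Both contain $o\coloneqq-\frac52e_1$, and $je_1$ lies in the closure of $\Omega_j$ for $j=0,1$. We put $o'\coloneqq0$.

Let $\mathcal M$ be the set of continuous functions $m\ge0$ on $\R^d$ that vanish outside $\Omega_0\cup\Omega_1$.
For $m\in\mathcal M$, we take the marginals $\mu$ and $\nu$ with densities proportional to $f_1+m$ and $f_0+m$, and we write
\[
\Phi(m,\eps)\coloneqq\varphi_\eps(o)-\varphi_\eps(0).
\]
Here $S=P$, the measure $|\mu-\nu|$ is tame, and $\sigma$ is a multiple of $m\dx x$.
It is optimal to keep $m$ at rest and to translate $f_1$ onto $f_0$.
So every $u\in\K$ has $\partial_1u=1$ on $P$, and $\K$ consists of the $1$-Lipschitz functions that equal $x_1+\mathrm{const}$ on $P$.

For fixed $\eps$, the value $\Phi(m,\eps)$ is continuous under weak convergence of $m\dx x$ within $\mathcal M$.
Indeed, the potentials have locally uniformly convergent subsequences, and each limit solves \eqref{eq:system} for the limiting marginals.

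\emph{Step 1: two different limits.}
Suppose that $m\in\mathcal M$ vanishes outside $E^d$ for a Borel set $E\subset\R$ with $|E|\le1/(2\sqrt d)$.
Let $j\in\{0,1\}$ and $g\in\mathcal M$ with $\{g>0\}=\Omega_j$. We claim that
\begin{equation}\label{eq:twolimits}
\lim_{\eps\to0}\Phi(m+g,\eps)=j.
\end{equation}
Let $\Psi$ apply the map $t\mapsto\int_0^t1_{\R\setminus E}(s)\dx s$ to each coordinate.
Then $\Psi$ is $1$-Lipschitz, $|\Psi(x)-x|\le\frac12$, and the derivative of $\Psi$ vanishes a.e.\ on $E^d$.
Consequently, $w(x)\coloneqq\dist(\Psi(x),\Psi(P))$ is $1$-Lipschitz, vanishes on $P$, and satisfies $w\ge\dist(\cdot,P)-1$ and $\nabla w=0$ a.e.\ on $E^d$.
Define
\[
u(x)\coloneqq
\begin{cases}
\max\{0,\min\{x_1,1-w(x)\}\}&\text{if }j=0,\\
\min\{1,\max\{x_1,w(x)\}\}&\text{if }j=1.
\end{cases}
\]
Then $u\in\K$ and $u=j$ on $\Omega_j$.
The rest of $\Omega_0\cup\Omega_1$ lies in an open half-space on which $u$ is a truncation of $1-w$ or of $w$.
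Hence $\nabla u=0$ a.e.\ on $\{m+g>0\}$.

By Proposition~\ref{prop:central}, every cluster potential $u_0$ for $m+g$ minimizes $\mathcal B$.
Comparing with $u$ and using \eqref{eq:Heuclid}, we see that $\nabla u_0=0$ a.e.\ on $\Omega_j$.
Therefore $u_0(o)=u_0(je_1)=u_0(0)+j$, which proves \eqref{eq:twolimits}.

\emph{Step 2: alternation.}
Let $j_n\in\{0,1\}$ be the parity of $n$.
Starting from $m_0=0$, $E_0=\emptyset$ and $r_0=1$, we construct $m_n\in\mathcal M$, Borel sets $E_n\subset\R$ and numbers $r_n>0$, $\eps_n\in(0,1/n)$.
They will have the properties that $m_n$ vanishes outside $E_n^d$, that $|E_n|\le(1-2^{-n})/(2\sqrt d)$, and that
\begin{equation}\label{eq:stable}
|\Phi(m,\eps_n)-j_n|<\tfrac14\qquad\text{for all }m\in\mathcal M\text{ with }\|m-m_n\|_\infty\le r_n.
\end{equation}

At step $n\ge1$, take a continuous $1$-periodic function $b\ge0$ with mean one and $|\{b>0\}\cap[0,1]|\le2^{-n}/(14\sqrt d)$.
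Next, take $g\in\mathcal M$ with $\{g>0\}=\Omega_{j_n}$ and
\[
\|g\|_\infty\|b\|_\infty^d\le2^{-n}\min\{r_0,\dots,r_{n-1}\}.
\]
By Step 1, there is $\eps_n<1/n$ with $|\Phi(m_{n-1}+g,\eps_n)-j_n|<\frac14$.
The functions $g_N(x)\coloneqq g(x)\prod_{i=1}^db(Nx_i)$ converge weakly to $g$ as $N\to\infty$.
Hence there is an integer $N\ge n$ such that $m_n\coloneqq m_{n-1}+g_N$ satisfies $|\Phi(m_n,\eps_n)-j_n|<\frac14$.
By continuity, \eqref{eq:stable} holds for some $r_n>0$.
The set $E_n\coloneqq E_{n-1}\cup\{t\in[-3,4]:b(Nt)>0\}$ has the required properties.

The functions $m_n$ increase uniformly to some $m\in\mathcal M$ with $\|m-m_n\|_\infty\le r_n$ for all $n$.
By \eqref{eq:stable}, we have $\Phi(m,\eps_n)<\frac14$ for even $n$ and $\Phi(m,\eps_n)>\frac34$ for odd $n$.
Since the periods $1/N$ tend to zero, $\supp m$ contains the closure of $\Omega_0\cup\Omega_1$, and hence $o$ and $o'$.
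\end{proof}

\section{Conclusions}\label{sec:concl}

For distance costs, we have strengthened the statement on accumulation points in \cite[Prop.~5.8]{NS} to convergence of the whole family of potentials, and we have identified the limit.
On the line, this holds for all compactly supported marginals.
In higher dimensions, it holds under assumption \eqref{ass}, and it fails for some continuous densities.

Our counterexample violates only the tameness of $\mu+\nu$.
We do not know whether tameness of $|\mu-\nu|$ can be dropped, for example for densities bounded from above and below on a convex body.
The proof of Theorem~\ref{thm:main} gives no rate of convergence.
The other question of \cite{NS}, on monotonicity of the Sinkhorn divergence in $\eps$, is not decided here, since Theorem~\ref{thm:line}~iii) concerns the potentials only.

\begin{thebibliography}{99}

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara.
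\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
Oxford University Press, 2000.

\bibitem{AG}
S.~Aryan and P.~Ghosal.
Entropic selection principle for Monge's optimal transport.
arXiv:2502.16370, 2025.

\bibitem{BGN}
E.~Bernton, P.~Ghosal, and M.~Nutz.
Entropic optimal transport: geometry and large deviations.
\emph{Duke Math. J.}, 171, 2022.

\bibitem{BBM}
J.~Bourgain, H.~Brezis, and P.~Mironescu.
Another look at Sobolev spaces.
In \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.

\bibitem{CS}
R.~Cominetti and J.~San Mart\'in.
Asymptotic analysis of the exponential penalty trajectory in linear programming.
\emph{Math. Program.}, 67, 1994.

\bibitem{DL}
S.~Di Marino and J.~Louet.
The entropic regularization of the Monge problem on the real line.
\emph{SIAM J. Math. Anal.}, 50(4):3451--3477, 2018. arXiv:1703.10457.

\bibitem{FS}
A.~Fathi and A.~Siconolfi.
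Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation.
\emph{Invent. Math.}, 155, 2004.

\bibitem{Feydy}
J.~Feydy, T.~S\'ejourn\'e, F.-X.~Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e.
Interpolating between optimal transport and MMD using Sinkhorn divergences.
In \emph{Proc. AISTATS}, 2019.

\bibitem{Gw}
M.~Gw\'o\'zd\'z.
Entropic optimal transport need not select a zero-temperature limit.
arXiv:2607.16881, 2026.

\bibitem{Ley}
A.~Ley.
Entropic selection for optimal transport on the line with distance cost.
arXiv:2512.05282.

\bibitem{NN}
Y.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}.
SIAM, 1994.

\bibitem{NS}
S.~Neumayer and G.~Steidl.
From optimal transport to discrepancy.
arXiv:2002.01189, 2020.

\bibitem{NW}
M.~Nutz and J.~Wiesel.
Entropic optimal transport: convergence of potentials.
\emph{Probab. Theory Related Fields}, 184, 2022.

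\bibitem{NZ}
M.~Nutz and C.~Zhong.
Entropic regularization of Monge's problem.
arXiv:2604.21578, 2026.

\bibitem{SHM}
T.~Staudt, S.~Hundrieser, and A.~Munk.
On the uniqueness of Kantorovich potentials.
arXiv:2201.08316, 2022.

\end{thebibliography}
\end{document}
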